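# On the Global Regularity of a Trust Region-CG Algorithm for Nonlinear Ill-posed Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the trust region-cg algorithm regularizes a nonlinear ill-posed problem from an arbitrary initial guess. We relax the tangential cone condition by allowing a defect in the solution space, bounded by $\varphi(\text{residual})\,\psi(\text{distance})$. Suppose that the operator is continuously differentiable, that its derivative is bounded on bounded sets, and that the relaxed condition holds in the whole space with suitable integral conditions on $\varphi$ and $\psi$. For a positive acceptance threshold and suitably coupled tolerances, we prove that the algorithm, stopped by the discrepancy principle, is a regularization method for every initial guess and every initial radius. Convergence is in norm, along subsequences if the solution is not unique. The defect need not be small. Counterexamples show that two of the integral conditions are sharp. The result applies to an exponentially ill-posed heat conduction problem for which the tangential cone condition fails in every ball around the solution.

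**Key Words.** Nonlinear ill-posed problems, trust region-cg method, global convergence, regularity, tangential cone condition

**AMS Subject Classifications:** 65J15, 65J20, 65K10

## 1 Introduction

Many identification problems in science and engineering lead to an operator equation

$$F(x)=y, \tag{1}$$

where $F:D(F)\subset X\to Y$ is a nonlinear mapping between real Hilbert spaces. We suppose that (1) has a solution $x^+$, and we write $\rho(x)=\|F(x)-y\|$. The measured data $y_\delta$ satisfy

$$\|y_\delta-y\|\le\delta . \tag{2}$$

When (1) is ill-posed, a small error in the data can cause a large error in the solution, so regularization is needed. Tikhonov's method adds a penalty to the least squares functional (see [3]). Newton type methods instead compute a stable approximate solution of the linearized problem

$$F'(x_k)\xi=y_\delta-F(x_k), \tag{3}$$

and stop once the residual is comparable with $\delta$. Their analysis usually rests on the tangential cone condition of [6],

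$$\|F(\hat x)-F(x)-F'(x)(\hat x-x)\|\le d\,\|F(\hat x)-F(x)\|,\qquad d<1, \tag{4}$$

in a ball around $x^+$ which contains the initial guess. Typically this ball is small, and for some problems there is no such ball. We work with the following two assumptions.

**Assumption 1.1** *For some $0<R\le\infty$, $F$ is continuously Fréchet differentiable in $\mathcal B=\{x:\|x-x^+\|<R\}\subset D(F)$, and $F'$ is bounded on every ball around $x^+$ of radius less than $R$.*

**Assumption 1.2** *There are a constant $0\le d<1$, a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ and a continuous nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ with the following property. For all $x,\hat x\in\mathcal B$ with $\rho(\hat x)\le\rho(x)$ there is $h\in X$ such that*

$$\|F(\hat x)-F(x)-F'(x)h\|\le d\,\|F(\hat x)-F(x)\|, \tag{5}$$

$$\|\hat x-x-h\|\le\varphi(\rho(x))\,\psi\big(\max\{\|x-x^+\|,\|\hat x-x^+\|\}\big). \tag{6}$$

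Condition (4) gives Assumption 1.2 with $\varphi\equiv0$. We call $\hat x-x-h$ the defect. Our main interest is the case $R=\infty$, together with one of the conditions

$$\int_0^1\frac{\varphi(s)}{s}\,ds<\infty\quad\text{and}\quad\int_0^\infty\frac{dt}{\psi(t)}=\infty, \tag{7}$$

$$\int_0^1\frac{\varphi(s)^2}{s}\,ds<\infty\quad\text{and}\quad\int_0^\infty\frac{t\,dt}{\psi(t)^2}=\infty. \tag{8}$$

Neither condition changes when $\varphi$ is multiplied by a large constant.

Hanke [5] proved the local regularity of the truncated Newton-CG method, and Lechleiter and Rieder [11] gave a general local theory of inexact Newton methods under (4). Rates under stronger hypotheses are found in [16, 7]. Wang and Yuan [19] studied the trust region-cg algorithm under (4), and their regularity theorem is the one we extend (see also [20]). Bellavia, Morini and Riccietti [1] designed a trust region method in $\mathbb R^n$ whose gradients tend to zero from any initial guess. Their regularity theorem still assumes that some iterate is close to a solution.

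The work closest to ours in its hypotheses is that of Kindermann [10]. He weakened (4) for the gradient method, with a Lipschitz gradient and an a priori stopping rule, and bounded a possible increase of the error by the decrease of the objective. We use this idea as well. Placing the linearization error in the solution space is the idea behind range invariance conditions (see [9]). Other routes to global convergence, by different algorithms and under different hypotheses, are continuation in the Tikhonov parameter [15] and multilevel methods [8]. The growth condition in (7) is of the kind known from the Hadamard–Plastock global inversion theorem [14].

This paper shows that the ratio test of the trust region method makes the regularization property global. Let Assumptions 1.1 and 1.2 hold with $R=\infty$, together with (7) or (8). If the acceptance threshold is positive and the tolerances satisfy Assumption 2.3 below, then the algorithm of [19] is a regularization method for every initial guess (Theorem 5.3). To our knowledge, this is the first result of its kind for a trust region or Newton-CG iteration which assumes neither (4) nor a good initial guess. Section 6 shows that the condition on $\psi$ in (7) and the condition on $\varphi$ in (8) are sharp. Section 7 verifies the assumptions for two inverse problems.

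## 2 The Trust Region-CG Algorithm

At the iterate $x_k$ put

$$A_k=F'(x_k),\qquad b_k=y_\delta-F(x_k),\qquad u_k=\|b_k\|.$$

The trial step $\xi_k$ is an approximate solution of the trust region subproblem

$$\min\ \|b_k-A_k\xi\|^2\qquad\text{s.t. }\ \|\xi\|\le\Delta_k. \tag{9}$$

It is judged by the actual and the predicted reductions

$$Ared_k=u_k^2-\|y_\delta-F(x_k+\xi_k)\|^2,\qquad Pred_k=u_k^2-\|b_k-A_k\xi_k\|^2. \tag{10}$$

In [19] the predicted reduction carries a factor $1/2$, which only rescales the thresholds $\tau_0$ and $\tau_2$ below.

**Algorithm 2.1** *(Outer iteration)*

*STEP 1. Choose $x_1$, $\Delta_1>0$, $\tilde\omega>1$, $0\le\tau_0<\tau_2<1$ and $0<\tau_3<\tau_4<1<\tau_1$. Set $k=1$.*

*STEP 2. If*
$$u_k\le\tilde\omega\delta, \tag{11}$$
*put $k_D=k$ and stop. Otherwise compute $\xi_k$ by Algorithm 2.2 with $(A,b,\Delta)=(A_k,b_k,\Delta_k)$.*

*STEP 3. Put $x_{k+1}=x_k+\xi_k$ if $Ared_k>\tau_0Pred_k$, and $x_{k+1}=x_k$ otherwise.*

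*STEP 4. Take any $\Delta_{k+1}\in[\tau_3\|\xi_k\|,\tau_4\Delta_k]$ if $Ared_k<\tau_2Pred_k$, and any $\Delta_{k+1}\in[\Delta_k,\tau_1\Delta_k]$ otherwise. Increase $k$ by one and go to STEP 2.*

The inner iteration is the method of Steihaug [17] and Toint [18], written for the least squares problem (9). It has a tolerance $0<\tau<1$.

**Algorithm 2.2** *(Truncated conjugate gradients)*

*STEP 1. Set $\zeta_1=0$, $r_1=z_1=b$ and $l=1$.*

*STEP 2. Compute $\alpha_l=\|A^*r_l\|^2/\|AA^*z_l\|^2$. Let $t_l$ be the largest $t\in(0,\alpha_l]$ with $\|\zeta_l+tA^*z_l\|\le\Delta$. Put $\xi=\zeta_l+t_lA^*z_l$.*

*STEP 3. If $\|\xi\|=\Delta$ or $\|b-A\xi\|\le\tau\|b\|$, output $\xi$ and stop.*

*STEP 4. Set $\zeta_{l+1}=\xi$, $r_{l+1}=b-A\xi$, $\beta_l=\|A^*r_{l+1}\|^2/\|A^*r_l\|^2$ and $z_{l+1}=r_{l+1}+\beta_lz_l$. Increase $l$ by one and go to STEP 2.*

We also permit termination in STEP 3 for any other reason, such as a limit on the number of inner steps.

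We call this the *basic* version. It is the one used in [19]. In the *cut* version, the choice of $t_l$ in STEP 2 is subject to the further constraint $\|r_l-tAA^*z_l\|\ge\tau\|b\|$. In both versions STEP 4 is reached only if $t_l=\alpha_l$.

**Assumption 2.3** *With*
$$\omega=d+\frac{1+d}{\tilde\omega}, \tag{12}$$
*we have $2\omega<\tau<1$ for the basic version, or $\omega<\tau<1$ for the cut version.*

Such parameters exist for every $d<1/2$ in the basic version. In the cut version they exist for every $d<1$ and every $\tilde\omega>(1+d)/(1-d)$. We define the positive constant

$$c=\tau(\tau-2\omega)\quad\text{(basic version)},\qquad c=2\tau(\tau-\omega)\quad\text{(cut version)}. \tag{13}$$

Assumptions 1.1, 1.2 and 2.3 are in force throughout Sections 3–5.

## 3 Properties of Algorithm 2.2

In this section $A:X\to Y$ is a bounded linear operator and $b\ne0$. The main result is Proposition 3.5, which bounds a possible increase of the error by the predicted reduction.

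We recall the standard properties of the untruncated iteration $\zeta_{l+1}=\zeta_l+\alpha_lA^*z_l$, $r_{l+1}=b-A\zeta_{l+1}$ (see [3, 4]). As long as $A^*r_l\ne0$, the vectors $AA^*z_1,\dots,AA^*z_l$ are nonzero and mutually orthogonal, and $\zeta_{l+1}$ minimizes $\|b-A\zeta\|$ over the span of $A^*z_1,\dots,A^*z_l$.

Since $r_l=z_l-\beta_{l-1}z_{l-1}$, the orthogonality gives $\|AA^*z_l\|\le\|AA^*r_l\|$. The minimizing property gives $(r_i-r_j,r_j)=0$ for $i\le j$. Hence

$$\alpha_l\ge\|A\|^{-2},\qquad (r_i,r_j)=\|r_j\|^2\quad(i\le j). \tag{14}$$

Following [5], let $\sigma_1=1$ and $\sigma_{l+1}=1+\beta_l\sigma_l$. By induction, $z_l$ is a combination of $r_1,\dots,r_l$ with nonnegative coefficients whose sum is $\sigma_l\ge1$.

**Lemma 3.1** *Let $\xi$ be the vector formed in the $m$-th execution of STEP 2, and put*

$$r=b-A\xi,\qquad w=\sum_{l=1}^mt_lz_l,\qquad T=\sum_{l=1}^mt_l\sigma_l .$$

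*Then $\xi=A^*w$, and there is a number $s$ with $\|r_m\|\le s\le\|b\|$ such that*

$$(b,w)=Ts^2,\qquad\|w\|\le Ts,\qquad(r,w)\ge T\|r\|^2. \tag{15}$$

*Proof.* The identity $\xi=A^*w$ is clear. Write $w=\sum_{j\le m}\mu_jr_j$ with $\mu_j\ge0$ and $\sum\mu_j=T$, and define $s\ge0$ by $Ts^2=\sum\mu_j\|r_j\|^2$. The residual norms decrease, so $\|r_m\|\le s\le\|b\|$. The first relation in (15) follows from (14), because $b=r_1$. The second follows from the triangle and Cauchy–Schwarz inequalities.

With $\lambda=t_m/\alpha_m$ we have $r=(1-\lambda)r_m+\lambda r_{m+1}$. By (14) and convexity,

$$(r,r_j)=(1-\lambda)\|r_m\|^2+\lambda\|r_{m+1}\|^2\ge\|r\|^2\qquad(j\le m).$$

This proves the third relation. Q.E.D.

The next definition collects the properties of a step that we need. All of them are preserved under limits.

**Definition 3.2** *Let $A\neq0$. A vector $\xi$ is a regular step for $(A,b,\Delta)$ if there are $w\in Y$ and $T\ge0$ such that, with $P=\|b\|^2-\|b-A\xi\|^2$,*

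$$\xi=A^*w,\qquad\|w\|\le T\|b\|,\qquad\|\xi\|\le\Delta, \tag{16}$$

$$\|\xi\|^2\le TP, \tag{17}$$

$$(2b-A\xi,w)-2\omega\|b\|\|w\|\ge cT\|b\|^2, \tag{18}$$

$$P\ge(1-\tau^2)\|A^*b\|\min\{\Delta,\ \|A^*b\|/\|A\|^2\}. \tag{19}$$

Suppose that some $h\in X$ satisfies

$$\|b-Ah\|\le\omega\|b\|. \tag{20}$$

Since $\|h\|^2-\|h-\xi\|^2=(2Ah-A\xi,w)$, inequality (18) yields

$$cT\|b\|^2\le\|h\|^2-\|h-\xi\|^2. \tag{21}$$

This is a form of Hanke's monotonicity estimate [5]. Moreover $(b,Ah)\ge(1-\omega)\|b\|^2$ and $P\le2\|A^*b\|\|\xi\|$. Together with (19), these give

$$\|A^*b\|\ge\frac{(1-\omega)\|b\|^2}{\|h\|},\qquad\|\xi\|\ge\frac{1-\tau^2}{2}\min\Big\{\Delta,\frac{\|A^*b\|}{\|A\|^2}\Big\}. \tag{22}$$

In particular $P>0$ and $\xi\ne0$ whenever $\Delta>0$.

**Theorem 3.3** *If (20) holds and $\Delta>0$, then Algorithm 2.2 is well defined, stops after at most $1+\|A\|^2\|h\|^2/(c\|b\|^2)$ steps, and returns a regular step.*

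*Proof.* Whenever STEP 2 is entered with index $m$, we have $\|r_m\|>\tau\|b\|>\|b-Ah\|$. Thus $\zeta_m$ is not a least squares solution, $A^*r_m\ne0$, and the step is defined. We show that the vector $\xi$ formed in this step is regular.

Lemma 3.1 gives (16). It also gives (17), since

$$\|\xi\|^2=(b-r,w)\le T(\|b\|^2-\|r\|^2).$$

By (15), the left side of (18) is at least $T(s^2-2\omega\|b\|s+\|r\|^2)$. Because $s\ge\tau\|b\|\ge\omega\|b\|$, this is at least

$$T\big(\tau(\tau-2\omega)\|b\|^2+\|r\|^2\big).$$

In the cut version $\|r\|\ge\tau\|b\|$. Hence (18) holds in both versions.

For (19), suppose first that the first CG step was taken in full. Then $P\ge\alpha_1\|A^*b\|^2\ge\|A^*b\|^2/\|A\|^2$. Otherwise $\xi=t_1A^*b$ with $t_1<\alpha_1$, and one of the constraints on $t_1$ is active. If $\|\xi\|=\Delta$, then $P\ge t_1\|A^*b\|^2=\Delta\|A^*b\|$. If $\|r\|=\tau\|b\|$, then $P=(1-\tau^2)\|b\|^2\ge(1-\tau^2)\|A^*b\|^2/\|A\|^2$. This proves (19).

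Finally, after $m-1$ full steps we have $T\ge(m-1)/\|A\|^2$ by (14), while $T\le\|h\|^2/(c\|b\|^2)$ by (21). This bounds $m$. Q.E.D.

**Lemma 3.4** *Let $A_n\to A$ in norm, $b_n\to b\ne0$ and $\Delta_n\to\Delta>0$. Suppose that $\|b_n-A_nh_n\|\le\omega\|b_n\|$ for a bounded sequence $h_n$. If $\xi_n$ is an output of Algorithm 2.2 for $(A_n,b_n,\Delta_n)$, then a subsequence of $\xi_n$ converges in norm to a regular step for $(A,b,\Delta)$.*

*Proof.* By Theorem 3.3 and (21), the numbers of steps and the weights $T_n$ are bounded. Pass to a subsequence for which the number of steps is a constant $m$. The residuals of the $n$-th run and its vector $w_n$ have the form

$$r^n_l=b_n-A_nA_n^*\sum_{j<l}\mu^n_{lj}r^n_j\quad(l\le m),\qquad w_n=\sum_{j\le m}\mu_j^nr_j^n,$$

with all coefficients in $[0,T_n]$. Along a further subsequence, $T_n$ and these finitely many coefficients converge. By induction on $l$, each $r_l^n$ converges in norm. Hence so do $w_n$ and $\xi_n=A_n^*w_n$. By (22) we have $A^*b\ne0$, and (16)–(19) pass to the limit. Q.E.D.

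**Proposition 3.5** *Let $\xi$ be a regular step with $\Delta>0$, let $h$ satisfy (20), and put $\theta=P/\|b\|^2\in(0,1]$. If $e\in X$ and $\|e-h\|\le D$, then*

$$\|e-\xi\|^2\le\|e\|^2-\frac c2T\|b\|^2+\frac2cD^2\theta, \tag{23}$$

$$\|e-\xi\|\le\|e\|+\frac4cD\theta. \tag{24}$$

*Proof.* By (21),

$$\|e-\xi\|^2-\|e\|^2=\|h-\xi\|^2-\|h\|^2-2(e-h,\xi)\le-cT\|b\|^2+2D\|\xi\|.$$

By (17),

$$2D\|\xi\|\le2D(T\|b\|^2\theta)^{1/2}\le\frac c2T\|b\|^2+\frac2cD^2\theta.$$

This proves (23).

Next, (21) gives $cT\|b\|^2\le2\|h\|\|\xi\|$. Inserting this into (17), we obtain

$$\|\xi\|\le\frac2c\theta\|h\|\le\frac2c\theta(\|e\|+D).$$

If $D\ge\|e\|$, then (24) follows from the triangle inequality. If $D<\|e\|$, then

$$\|e-\xi\|^2\le\|e\|^2+2D\|\xi\|\le\|e\|^2+\frac8cD\theta\|e\|\le\Big(\|e\|+\frac4cD\theta\Big)^2 .$$

Q.E.D.

## 4 Convergence of Trust Region-CG for Exact Data

The preliminary results of this section allow $\delta\ge0$, because they are used again in Section 5. For $p=1,2$ define

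$$\Phi_p(u)=\int_0^{4u}\frac{\varphi(s)^p}{s}\,ds,\qquad G_p(E)=\int_0^E\frac{p\,t^{p-1}}{\psi(t)^p}\,dt. \tag{25}$$

One assumption on the initial guess covers both the local and the global situation.

**Assumption 4.1** *Either $\varphi\equiv0$, in which case we put $\kappa=0$, or else $\tau_0>0$ and $\kappa=16/(c\tau_0)$. Furthermore $x_1\in\mathcal B$, and for $p=1$ or $p=2$,*

$$G_p(\|x_1-x^+\|)+\kappa\,\Phi_p(2\rho(x_1))<G_p(R). \tag{26}$$

If $R=\infty$ and (7) or (8) holds, then (26) is true for every $x_1$, because its left side is finite and its right side is infinite.

If $\rho(x_1)=0$, the algorithm stops at once at a solution. So we take $\rho(x_1)>0$ and consider noise levels $\delta\le\rho(x_1)$.

Define $R_0<R$ by letting $G_p(R_0)$ equal the left side of (26), and let $\mathcal B_0$ be the closed ball of radius $R_0$ around $x^+$. Since $\varphi$ is nondecreasing, $\Phi_2$ is finite for either value of $p$. It is continuous, and $\Phi_2(0)=0$.

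The decisions in Algorithm 2.1 depend discontinuously on the data. We therefore study a slightly larger class of sequences, which is closed under limits.

**Definition 4.2** *A finite or infinite sequence $(x_k,\Delta_k)$ with $\Delta_k>0$, starting from $(x_1,\Delta_1)$, is admissible for $(y_\delta,\delta)$ if the following holds at every index $k$ which has a successor. We have $x_k\in\mathcal B$, $u_k>0$ and $u_k\ge\tilde\omega\delta$. There is a regular step $\xi_k$ for $(A_k,b_k,\Delta_k)$ with $x_k+\xi_k\in\mathcal B$. One line of (27) and one line of (28) is true:*

$$\begin{cases}x_{k+1}=x_k+\xi_k,& Ared_k\ge\tau_0Pred_k,\\ x_{k+1}=x_k,& Ared_k\le\tau_0Pred_k;\end{cases} \tag{27}$$

$$\begin{cases}\Delta_k\le\Delta_{k+1}\le\tau_1\Delta_k,& Ared_k\ge\tau_2Pred_k,\\ \tau_3\|\xi_k\|\le\Delta_{k+1}\le\tau_4\Delta_k,& Ared_k\le\tau_2Pred_k.\end{cases} \tag{28}$$

The index $k$ is called *accepted* if the first line of (27) holds. We write $w_k$ and $T_k$ for the quantities of Definition 3.2, and $\theta_k=Pred_k/u_k^2$.

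**Proposition 4.3** *Let Assumption 4.1 hold. Then Algorithm 2.1 is well defined and generates an admissible sequence. Every admissible sequence has the following properties.*

*(a) The residuals $u_k$ are nonincreasing, and all points $x_k$ and $x_k+\xi_k$ lie in $\mathcal B_0$.*

*(b) If $u_k>0$ and $u_k\ge\tilde\omega\delta$, there is $h_k$ with $\|b_k-A_kh_k\|\le\omega u_k$ and $\|h_k\|\le R_0+\varphi(4\rho(x_1))\psi(R_0)$.*

*(c) Let $M=\kappa\psi(R_0)^2$. For every solution $x^*\in\mathcal B_0$ of (1) and every accepted $k$,*

$$\|x_{k+1}-x^*\|^2+M\Phi_2(u_{k+1})+\frac c2T_ku_k^2\le\|x_k-x^*\|^2+M\Phi_2(u_k). \tag{29}$$

*Proof.* Consider an index with $x_k\in\mathcal B$, $u_k>0$ and $u_k\ge\tilde\omega\delta$, and put $E_k=\|x_k-x^+\|$. We have $\rho(x_k)\le u_k+\delta\le2u_k$. Apply Assumption 1.2 with $x=x_k$ and $\hat x=x^*$, where $x^*\in\mathcal B$ is any solution. We obtain $h$ such that

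$$\begin{aligned}\|b_k-A_kh\|&\le\delta+d(u_k+\delta)\le\omega u_k,\\ \|x^*-x_k-h\|&\le\varphi(2u_k)\,\psi(\max\{E_k,\|x^*-x^+\|\}).\end{aligned} \tag{30}$$

Thus Section 3 applies. In particular $Pred_k>0$, so $u_{k+1}\le u_k$ if $k$ has a successor.

For $q=1,2$ and $0\le v\le u$ with $u>0$, we have

$$\varphi(2u)^q\Big(1-\frac vu\Big)\le2\int_{4v}^{4u}\frac{\varphi(s)^q}{s}\,ds. \tag{31}$$

Indeed, let $a=\max\{v,u/2\}$. Then $\varphi(s)\ge\varphi(2u)$ on $[4a,4u]$, and $\log(u/a)\ge1-a/u\ge\frac12(1-v/u)$.

At an accepted index the ratio test gives

$$\tau_0\theta_k\le1-\frac{u_{k+1}^2}{u_k^2}\le2\Big(1-\frac{u_{k+1}}{u_k}\Big).$$

Hence, for $q\in\{p,2\}$,

$$\frac4c\varphi(2u_k)^q\theta_k\le\kappa\big(\Phi_q(u_k)-\Phi_q(u_{k+1})\big). \tag{32}$$

For an arbitrary regular step at $x_k$, the bound $\theta\le1$ and (31) with $v=0$ give

$$\frac4c\varphi(2u_k)^p\theta\le\kappa\,\Phi_p(u_k). \tag{33}$$

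Both inequalities are trivial if $\varphi\equiv0$.

Now let $\xi$ be any regular step at $x_k$, and put $E'=\|x_k+\xi-x^+\|$. Use (30) with $x^*=x^+$, and Proposition 3.5 with $e=x^+-x_k$ and $D=\varphi(2u_k)\psi(E_k)$. For either value of $p$,

$$E'^{\,p}-E_k^p\le\frac4c\varphi(2u_k)^p\psi(E_k)^p\theta .$$

If $E'>E_k$, then $G_p(E')-G_p(E_k)\le(E'^{\,p}-E_k^p)/\psi(E_k)^p$, because $\psi$ is nondecreasing. If $E'\le E_k$, then $G_p(E')\le G_p(E_k)$. In both cases

$$G_p(E')\le G_p(E_k)+\frac4c\varphi(2u_k)^p\theta . \tag{34}$$

Put $V_k=G_p(E_k)+\kappa\Phi_p(u_k)$. Since $u_1\le2\rho(x_1)$, we have $V_1\le G_p(R_0)$. By (32) and (34), $V_k$ is nonincreasing. By (33) and (34), $G_p(E')\le V_k$. So $x_k$ and every possible trial point lie in $\mathcal B_0$, which proves (a).

This argument also applies at the last index of a finite admissible sequence, if (11) fails there. By Theorem 3.3, the algorithm can then perform its next iteration, and the extended sequence is admissible. By induction, the algorithm is well defined.

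Part (b) follows from (30) with $x^*=x^+$. Part (c) follows from (30), from (23) with $D=\varphi(2u_k)\psi(R_0)$, and from (32) with $q=2$. Q.E.D.

**Proposition 4.4** *Under Assumption 4.1, $u_k\to0$ for every infinite admissible sequence.*

*Proof.* Suppose that $u_k\ge u_*>0$ for all $k$. By (29), the sum of $T_k$ over the accepted indices is finite. By (16), $\|\xi_k\|\le Lu_1T_k$, where $L=\sup_{\mathcal B_0}\|F'\|$. Hence $x_k$ converges to some $\bar x\in\mathcal B_0$.

The rest is the usual argument that the radii cannot collapse (cf. [2]). By (22) and Proposition 4.3(b), $\|A_k^*b_k\|$ is bounded away from zero. So (19) and (22) provide $c_1>0$ with

$$Pred_k\ge c_1\min\{\Delta_k,1\},\qquad\|\xi_k\|\ge c_1\min\{\Delta_k,1\}.$$

Choose $\eta>0$ with $2u_1\eta+\eta^2<(1-\tau_2)c_1$. Since $F'$ is continuous at $\bar x$, there are $k_0$ and $\Delta_*\in(0,1]$ such that

$$\|F(x_k+\xi_k)-F(x_k)-A_k\xi_k\|\le\eta\Delta_k\qquad\text{if }k\ge k_0\text{ and }\Delta_k\le\Delta_* .$$

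For such $k$,

$$|Ared_k-Pred_k|\le(2u_1\eta+\eta^2)\Delta_k<(1-\tau_2)Pred_k,$$

which excludes the second line of (28). Consequently $\Delta_{k+1}\ge\min\{\Delta_k,\tau_3c_1\Delta_*\}$ for all $k\ge k_0$, and $\inf_k\Delta_k>0$.

Since $\tau_4<1$, the first line of (28) must hold infinitely often. Each of these indices is accepted, because $\tau_0<\tau_2$. Each reduces $u_k^2$ by at least $\tau_2c_1\min\{\inf_j\Delta_j,1\}$. This is impossible. Q.E.D.

**Theorem 4.5** *Let $\delta=0$ and let Assumption 4.1 hold. Then every infinite admissible sequence converges in norm to a solution of (1) in $\mathcal B_0$. In particular, Algorithm 2.1 either stops at a solution or converges to one.*

*Proof.* We adapt the Cauchy sequence argument of [6]. Put $e_k=x_k-x^+$. By (29) and Proposition 4.4, $\|e_k\|$ converges.

Let $i<k$, so that $\rho(x_k)\le\rho(x_i)=u_i$. Apply Assumption 1.2 at $x=x_i$, once with $\hat x=x_k$ and once with $\hat x=x^+$, and subtract. We obtain $e_k=g+v$ with

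$$\|A_ig\|\le(1+d)(2u_i+u_i)\le6u_i,\qquad\|v\|\le2\psi(R_0)\varphi(2u_i).$$

If $i$ is accepted, then (16) and (17) give

$$\begin{aligned}|(\xi_i,e_k)|&\le\|w_i\|\|A_ig\|+\|\xi_i\|\|v\|\\&\le6T_iu_i^2+2\psi(R_0)\varphi(2u_i)(T_iu_i^2\theta_i)^{1/2}\\&\le7T_iu_i^2+\psi(R_0)^2\varphi(2u_i)^2\theta_i=:\varepsilon_i .\end{aligned}$$

Put $\varepsilon_i=0$ at the other indices. The numbers $\varepsilon_i$ do not depend on $k$, and $\sum\varepsilon_i<\infty$ by (29) and (32). For $j<k$,

$$\|x_k-x_j\|^2=\|e_j\|^2-\|e_k\|^2+2(x_k-x_j,e_k)\le\|e_j\|^2-\|e_k\|^2+2\sum_{i\ge j}\varepsilon_i .$$

Thus $\{x_k\}$ is a Cauchy sequence. Its limit lies in $\mathcal B_0$ and solves (1), by Proposition 4.4. Q.E.D.

## 5 Regularity of the Algorithm for Inexact Data

We now take $\delta>0$ and write $x_k^\delta$ for the iterates. The parameters, $x_1$ and $\Delta_1$ are fixed. The free choices in Algorithms 2.1 and 2.2 may depend on the data in any way.

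**Theorem 5.1** *Let Assumptions 1.1, 1.2, 2.3 and 4.1 hold, and let $0<\delta\le\rho(x_1)$. Then Algorithm 2.1 stops at an index $k_D<\infty$. For every solution $x^*\in\mathcal B_0$ and every $k\le k_D$,*

$$\|x^\delta_{k_D}-x^*\|^2\le\|x_k^\delta-x^*\|^2+M\,\Phi_2\big(\|y_\delta-F(x_k^\delta)\|\big). \tag{35}$$

*Proof.* An infinite run would be an admissible sequence with $u_k>\tilde\omega\delta$ for all $k$, contrary to Proposition 4.4. Inequality (35) follows by summing (29). Q.E.D.

**Theorem 5.2** *Let Assumptions 1.1, 1.2, 2.3 and 4.1 hold. Let $0<\delta_n\le\rho(x_1)$ with $\delta_n\to0$, let $\|y_{\delta_n}-y\|\le\delta_n$, and let $x^{(n)}$ be the final iterate of any run with these data. Then every subsequence of $\{x^{(n)}\}$ has a further subsequence which converges in norm to a solution of (1). Moreover:*

*(a) if $x^+$ is the only solution in $\mathcal B$, then $x^{(n)}\to x^+$;*

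*(b) if the null spaces satisfy $\mathcal N(F'(x^+))\subset\mathcal N(F'(x))$ for all $x\in\mathcal B$, then $x^{(n)}$ converges to the solution in $\mathcal B$ which is nearest to $x_1$.*

*Proof.* We compare the noisy runs with a family of noiseless sequences, a device also used in [13]. It suffices to find one subsequence which converges to a solution. Denote the quantities of the $n$-th run by $x_k^n$, $\Delta_k^n$, $\xi_k^n$, $u_k^n$, and its stopping index by $k_n$.

Suppose that, along a subsequence, $k_n\ge k$, $x_k^n\to x_k$ and $\Delta_k^n\to\Delta_k>0$. This is true for $k=1$. Then $x_k\in\mathcal B_0$ and $u_k^n\to\rho(x_k)$.

If $\rho(x_k)=0$, then (35) with $x^*=x_k$ shows that $x^{(n)}\to x_k$, and we are done.

If $\rho(x_k)>0$, then $k_n>k$ for all large $n$. By Proposition 4.3(b) and Lemma 3.4, along a further subsequence $\xi_k^n$ converges to a regular step $\xi_k$ for $(F'(x_k),y-F(x_k),\Delta_k)$. By (22), $\xi_k\ne0$. We may also arrange that the same lines of (27) and (28) hold for all $n$, and that $\Delta^n_{k+1}$ converges. Then $x^n_{k+1}$ has a limit $x_{k+1}$, and

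$$\Delta^n_{k+1}\to\Delta_{k+1}\ge\min\{\Delta_k,\tau_3\|\xi_k\|\}>0 .$$

The limits satisfy the conditions of Definition 4.2 at the index $k$ for the exact data.

Suppose that the case $\rho(x_k)=0$ never occurs. A diagonal argument then gives an infinite sequence $(x_k,\Delta_k)$ which is admissible for $(y,0)$, and one subsequence along which $k_n\to\infty$ and $x_k^n\to x_k$ for every $k$. By Theorem 4.5, $x_k$ converges to a solution $x^*\in\mathcal B_0$. For fixed $k$, (35) gives

$$\limsup_{n\to\infty}\|x^{(n)}-x^*\|^2\le\|x_k-x^*\|^2+M\Phi_2(\rho(x_k)).$$

The right side tends to zero as $k\to\infty$. This proves the first assertion and (a).

For (b), put $N=\mathcal N(F'(x^+))$. Since $\Phi_2$ is finite, $\varphi(0)=0$. Assumption 1.2 with $x=x^+$ then shows that all solutions in $\mathcal B$ lie in $x^++N$. By (16), all iterates lie in $x_1+N^\perp$. So every limit found above is the orthogonal projection of $x_1$ onto $x^++N$. Q.E.D.

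We arrive at the main result.

**Theorem 5.3** *Let Assumptions 1.1 and 1.2 hold with $R=\infty$, and let (7) or (8) hold. Suppose that $\tau_0>0$ and that the tolerances satisfy Assumption 2.3. Then the following statements are true for every $x_1\in X$ and every $\Delta_1>0$.*

*(i) For exact data, the algorithm stops at a solution of (1) or converges to one in norm.*

*(ii) For all sufficiently small $\delta>0$, the algorithm stops after finitely many steps. If $S$ is the solution set of (1), then*

$$\lim_{\delta\to0}\ \sup\ \operatorname{dist}(x^\delta_{k_D},S)=0,$$

*where the supremum is over all data satisfying (2) and all choices permitted in the algorithm.*

*(iii) All conclusions of Theorem 5.2 hold. In particular, $x^\delta_{k_D}\to x^+$ as $\delta\to0$ if the solution is unique.*

*Proof.* The case $\rho(x_1)=0$ is trivial. Otherwise take $p=1$ under (7) and $p=2$ under (8). Then $\Phi_p$ is finite and $G_p(\infty)=\infty$, so Assumption 4.1 holds. Theorems 4.5, 5.1 and 5.2 therefore apply. If the limit relation in (ii) failed, there would be runs with $\delta_n\to0$ whose final iterates stay away from $S$, contrary to Theorem 5.2. Q.E.D.

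**Remark 5.4** Under (4) we may take $\varphi\equiv0$. Then $\tau_0=0$ is allowed, and (26) says only that $x_1\in\mathcal B$. This is the setting of [19], where the tolerance must satisfy $\tau^2>2\omega$ in place of $\tau>2\omega$. We have stated the continuity and boundedness of $F'$ explicitly, and we exclude $\tau_0=\tau_2$. For non-unique solutions we claim convergence of the whole sequence only in case (b) of Theorem 5.2. The cut version covers every $d<1$, a range known for gradient methods from [10, 12].

**Remark 5.5** Theorem 5.3 is false without the trust region. Let $F(x)=x+a\arctan x$ on $\mathbb R$, with $a=2/(\arctan2-4/5)$ and $y=0$. Since $F'\ge1$, Assumption 1.2 holds with $d=0$, $\varphi(s)=2s$ and $\psi\equiv1$. The Newton-CG method of [5] reduces here to Newton's method, which cycles between $2$ and $-2$.

## 6 Sharpness of the Integral Conditions

We first show that the condition on $\psi$ in (7) cannot be weakened.

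**Proposition 6.1** *Let $\psi\ge1$ be continuous and nondecreasing, with $\int_0^\infty dt/\psi(t)<\infty$. There is an injective $F:\mathbb R^2\to\mathbb R^2$ which satisfies Assumptions 1.1 and 1.2 with $R=\infty$, $d=0$, this $\psi$, and $\varphi(s)=Cs$ for some constant $C$. For a suitable $x_1$, every run with $y_\delta=y$ has $\rho(x_k)>3$ for all $k$.*

*Proof.* Let $g(t)=\gamma\int_0^t dv/\psi(|v|)$, where $\gamma$ is chosen so that $g$ maps $\mathbb R$ onto $(-1,1)$. Identify the data space with $\mathbb C$ and put

$$\Pi(a,a')=(2+a)\exp\big(i(e^{3a'/2}-1)\big),\qquad F(s,t)=\Pi(g(s),g(t)).$$

Take $x^+=0$ and $y=2$.

For $|a'|\le1$ the angle $e^{3a'/2}-1$ runs through an interval of length less than $2\pi$, which contains $\pi$ in its interior. On $[-1,1]^2$ the map $\Pi$ is injective and has a nonsingular derivative. Hence $\Pi^{-1}$ is Lipschitz and $(\Pi')^{-1}$ is bounded.

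Let $h=F'(x)^{-1}(F(\hat x)-F(x))$. Since $g'(t)=\gamma/\psi(|t|)$, both $\|h\|$ and $\|\hat x-x\|$ are at most a constant times

$$\psi(\max\{\|x\|,\|\hat x\|\})\,|F(\hat x)-F(x)|.$$

If $\rho(\hat x)\le\rho(x)$, then $|F(\hat x)-F(x)|\le2\rho(x)$. So Assumption 1.2 holds as stated. Assumption 1.1 is clear.

Choose $t_*$ for which the angle equals $\pi$, and let $x_1=(0,t_*)$. On the line $t=t_*$ we have $y-F=4+g(s)$, the derivative $\partial_sF$ is real, and $\partial_tF$ is purely imaginary. Thus $A^*b$ is parallel to this line and is an eigenvector of $A^*A$. All iterates stay on the line, where $\rho=4+g(s)>3$. Q.E.D.

The condition on $\varphi$ in (8) cannot be weakened either.

**Proposition 6.2** *Let $\varphi$ be nondecreasing, with $\inf_{0<s\le1}\varphi(s)/s>0$ and $\int_0^1\varphi(s)^2s^{-1}ds=\infty$. There is $F:\ell^2\to\ell^2$ which satisfies Assumptions 1.1 and 1.2 with $R=\infty$, $d=0$, $\psi(t)=1+t$ and this $\varphi$. For a suitable $x_1$ and for $\tau=1/\sqrt2$, $\Delta_1=1$, $y_\delta=y$, both versions of the algorithm give $\|x_k\|\to\infty$ if $\delta=0$, and $\|x^\delta_{k_D}\|\to\infty$ as $\delta\to0$.*

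*Proof.* Let $e_0,e_1,\dots$ be the unit vectors. For $k\ge1$ put

$$f_k=\frac{\min\{\varphi(2^{-k-1}),1\}}{100}.$$

This sequence is nonincreasing, and $\sum f_k^2=\infty$. Define a bounded operator by $Ae_0=0$ and $Ae_k=2^{-k}f_k^{-1}e_k$. Put

$$x_k=\Big(\sum_{j<k}f_j^2\Big)e_0+f_ke_k,\qquad q_k=x_k-x_{k+1}=f_ke_k-f_{k+1}e_{k+1}-f_k^2e_0,$$

$$n_k=\frac{f_k}{2\|q_k\|^2}\,q_k-e_k .$$

Since $f_k^2\le\|q_k\|^2\le3f_k^2$, the three nonzero components of $n_k$ satisfy

$$-\tfrac56\le(n_k,e_k)\le-\tfrac12,\qquad|(n_k,e_{k+1})|\le\tfrac12,\qquad|(n_k,e_0)|\le\tfrac12f_k. \tag{36}$$

*Construction of $F$.* Let $\epsilon_k=2^{-k}/(4\|A\|)\le f_k/4$ and $\eta_k=\epsilon_kf_k/48$. The open balls $U_k$ of radius $\epsilon_k$ around $x_k$ are disjoint and do not contain $0$. Since $\|x_k\|\to\infty$, each bounded set meets only finitely many of them.

Take a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ near $0$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Define

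$$B_k(x)=\eta_k\tanh\frac{(n_k,x-x_k)}{\eta_k}\;\chi\Big(\frac{\|x-x_k\|^2}{\epsilon_k^2}\Big),$$

$$Q(x)=x+\sum_{k\ge1}B_k(x)e_k,\qquad F(x)=AQ(x).$$

Take $x^+=0$ and $y=0$. We have $B_k(x_k)=0$ and $\nabla B_k(x_k)=n_k$. At any point,

$$\nabla B_k(x)=\lambda n_k+z\qquad\text{with }0\le\lambda\le1,\quad\|z\|\le4\eta_k/\epsilon_k=f_k/12. \tag{37}$$

Hence $1+(\nabla B_k(x),e_k)\ge1/12$, so $Q'(x)$ is invertible. Assumption 1.1 holds.

*Verification of Assumption 1.2.* On $U_k$ we have $\|Q(x)-x_k\|\le2\epsilon_k$. Since $Ax_k=2^{-k}e_k$, it follows that

$$2^{-k-1}\le\rho(x)\le3\cdot2^{-k-1},\qquad f_k\le\varphi(\rho(x))/100\qquad(x\in U_k).$$

In particular $\|Q(x)-x\|\le\min\{\varphi(\rho(x)),1\}/100$ for every $x$.

Let $\rho(\hat x)\le\rho(x)$, and put $\mu=\max\{\|x\|,\|\hat x\|\}$, $g=Q(\hat x)-Q(x)$ and $h=Q'(x)^{-1}g$. Then (5) holds with $d=0$, and

$$\|\hat x-x-g\|\le\varphi(\rho(x))/50,\qquad\|g\|\le2\mu+1.$$

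If $x$ lies in no $U_k$, then $h=g$. If $x\in U_k$, then $\|Ag\|\le3\cdot2^{-k}$, so $|(g,e_k)|\le3f_k$ and $|(g,e_{k+1})|\le6f_k$. By (36) and (37),

$$\|h-g\|\le12\,|(\nabla B_k(x),g)|\le12f_k(6+\|g\|)\le0.84\,\varphi(\rho(x))(1+\mu).$$

This proves (6).

*The iteration.* At $x_k$ we have $b_k=-2^{-k}e_k$. The vector $A_k^*b_k$ is a negative multiple of $e_k+n_k$, and hence of $q_k$. Since $(e_k+n_k,q_k)=f_k/2$,

$$A_kq_k=2^{-k-1}(e_k-e_{k+1}),\qquad b_k+A_kq_k=-2^{-k-1}(e_k+e_{k+1}).$$

These two vectors are orthogonal, so the first full CG step is $-q_k$. Its length is less than $1$, and its linear residual is exactly $u_k/\sqrt2$. Thus both versions return $\xi_k=-q_k$ if $\Delta_k\ge1$.

We have $Ared_k=\frac34u_k^2$ and $Pred_k=\frac12u_k^2$. So the step is accepted and the radius does not decrease. The iterates are therefore the points $x_k$, with $\rho(x_k)=2^{-k}$ and $\|x_k\|\to\infty$. Q.E.D.

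## 7 Examples

In this section we verify the hypotheses of Theorem 5.3 for two problems. Notation is local to each example, and $C$ is a generic positive constant.

**Example 7.1** *(Sideways heat conduction with a nonlinear boundary law)* Let $U(s,t)$ be $2\pi$-periodic in $t$ and satisfy

$$U_t=U_{ss}\quad(0<s<1),\qquad U(1,t)=0,\qquad-U_s(0,t)+f(U(0,t))=x(t).$$

Here $f\in C^1(\mathbb R)$ and $0\le f'\le L$, with $L$ arbitrary. The heat supply $x$ is to be recovered from the flux $F(x)=-U_s(1,\cdot)$ at the opposite end. We take $X=Y=L^2(\mathbb T)$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$.

With $v=U(0,\cdot)$, separation of variables gives

$$\Lambda v+f(v)=x,\qquad F(x)=Kv. \tag{38}$$

The operators $\Lambda$ and $K$ are Fourier multipliers with the symbols

$$\lambda_n=\sqrt{in}\,\coth\sqrt{in},\qquad a_n=\frac{\sqrt{in}}{\sinh\sqrt{in}},\qquad\lambda_0=a_0=1.$$

If $W''=inW$, $W(0)=1$ and $W(1)=0$, then integration by parts gives $\operatorname{Re}\lambda_n=\int_0^1|W'|^2ds\ge1$. Moreover $|\lambda_n|$ is comparable with $(1+|n|)^{1/2}$, and $|a_n|$ is comparable with $(1+|n|)^{1/2}e^{-\sqrt{|n|/2}}$. So $\Lambda$ has the domain $H^{1/2}(\mathbb T)$, $K$ is injective, and the problem is exponentially ill-posed.

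The map $v\mapsto(\Lambda+L)^{-1}(x+Lv-f(v))$ is a contraction of $L^2$ with constant $L/(1+L)$. Hence (38) has a unique solution $v$, and

$$\|\hat v-v\|\le\|\hat x-x\|,\qquad\|\Lambda(\hat v-v)\|\le(1+L)\|\hat x-x\|. \tag{39}$$

The same argument bounds $(\Lambda+f'(v))^{-1}:L^2\to H^{1/2}$ uniformly in $v$. Since $H^{1/2}\subset L^4$ and $f'$ is bounded and continuous, $v\mapsto f(v)$ is continuously differentiable from $H^{1/2}$ to $L^2$. The inverse function theorem now gives Assumption 1.1 with $R=\infty$ and $F'(x)=K(\Lambda+f'(v))^{-1}$.

Take $h=(\Lambda+f'(v))(\hat v-v)$. Then (5) holds with $d=0$, and

$$\|\hat x-x-h\|=\|f(\hat v)-f(v)-f'(v)(\hat v-v)\|\le L\|\hat v-v\|.$$

Split the Fourier series at $|n|=N$. By (39) and $\|K(\hat v-v)\|\le2\rho(x)$,

$$\|\hat v-v\|\le Ce^{\sqrt N}\rho(x)+C(1+N)^{-1/2}\|\hat x-x\|.$$

For $0<\rho(x)<1$ choose $\sqrt N=\frac12\log(1/\rho(x))$. For $\rho(x)\ge1$ use (39), and for $\rho(x)=0$ use the injectivity of $K$. We obtain (6) with

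$$\varphi(s)=\frac{C}{1+\max\{0,\log(1/s)\}},\qquad\varphi(0)=0,\qquad\psi(t)=1+t .$$

These functions satisfy (8), although not (7). Since $F$ is injective, Theorem 5.3 gives $x^\delta_{k_D}\to x^+$ from every initial guess.

The local theories based on (4), or on the weaker conditions in [10], do not cover this example, as we now show.

**Proposition 7.2** *In Example 7.1, suppose also that $f''$ is bounded and continuous, and that $f''(v^+)\ne0$ in $L^2$, where $v^+$ corresponds to $x^+$. Then there is a sequence $x_n\to x^+$ with*

$$\frac{\big(F'(x_n)(x_n-x^+),\,F(x_n)-y\big)}{\|F(x_n)-y\|^2}\to-\infty. \tag{40}$$

*Proof.* Let $g=(\Lambda+f'(v^+))^{-1}f''(v^+)$ and $m=Kg=F'(x^+)f''(v^+)$. Then $m\ne0$. Put

$$g_n=n^{-1}\cos nt+n^{-3}g,\qquad v_n=v^++g_n,\qquad x_n=\Lambda v_n+f(v_n).$$

Then $\|x_n-x^+\|=O(n^{-1/2})$. By the decay of $a_n$, we have $n^3(F(x_n)-y)\to m$. Let

$$q_n=f(v^+)-f(v_n)+f'(v_n)g_n=g_n^2\int_0^1(1-\lambda)f''(v_n-\lambda g_n)\,d\lambda .$$

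Since $g\in L^4$, dominated convergence shows that $n^2q_n-\frac12f''(v^+)\cos^2nt\to0$ in $L^2$. Hence $n^2q_n$ converges weakly to $\frac14f''(v^+)$.

From $x_n-x^+=(\Lambda+f'(v_n))g_n-q_n$ we get

$$F'(x_n)(x_n-x^+)=F(x_n)-y-F'(x_n)q_n .$$

Since $F'(x_n)\to F'(x^+)$ in norm, $n^5$ times the numerator in (40) tends to $-\|m\|^2/4$. On the other hand, $n^6$ times the denominator tends to $\|m\|^2$. Q.E.D.

Condition (4), with any finite constant $d$, bounds the quotient in (40) from below by $1-d$. The weak tangential cone condition is itself a lower bound for this quotient. The condition of [10] implies $(\nabla J(x),x-x^+)\ge-\beta\|\nabla J(x)\|^2$ for $J=\rho^2/2$ and some constant $\beta$, which also bounds the quotient from below. So, under the hypotheses of Proposition 7.2, all three conditions fail in every ball around $x^+$.

**Example 7.3** *(A source problem with a cubic nonlinearity)* Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain and $X=Y=L^2(\Omega)$. Let $F(x)=U$ be the unique solution of the monotone problem

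$$-\Delta U+U^3=x\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega .$$

Testing with $U^3$ gives $\|U^3\|\le\|x\|$, and hence $\|U\|_{H^2}\le C\|x\|$. By the inverse function theorem, $F$ is continuously differentiable. Its derivative $F'(x)=(-\Delta+3U^2)^{-1}$ is uniformly bounded.

With $h=(-\Delta+3U^2)(\hat U-U)$, condition (5) holds with $d=0$, and

$$\hat x-x-h=(\hat U-U)^2(\hat U+2U).$$

We have $\|\hat U-U\|\le2\rho(x)$ and $\|\hat U+2U\|\le3(\|y\|+\rho(x))$. Hölder's inequality and the Gagliardo–Nirenberg inequality $\|V\|_{L^6}\le C\|V\|^{2/3}\|V\|_{H^2}^{1/3}$ yield

$$\|\hat x-x-h\|\le C\rho(x)^{4/3}(\|y\|+\rho(x))^{2/3}(\|x\|+\|\hat x\|).$$

Thus (6) holds with $\varphi(s)=Cs^{4/3}(1+s)^{2/3}$ and $\psi(t)=1+t$, and (7) is satisfied. Since $F$ is injective, Theorem 5.3 again gives convergence to $x^+$ from every initial guess.

## 8 Conclusion

Under Assumptions 1.1 and 1.2 in the whole space, together with (7) or (8), the trust region-cg algorithm with a positive acceptance threshold and suitable tolerances is a globally convergent regularization method. The error need not decrease monotonically. Its possible increase is bounded by the predicted reduction, and the ratio test turns this bound into a convergent integral over the residual. The growth condition in (7) and the integrability condition in (8) are sharp in the sense of Section 6. We have not proved convergence rates, and we do not know whether Assumption 1.2 holds for the gravimetry problem tested in [19].
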